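\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\bbR}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}

\title{On Convergence of Interpolation Methods at Multiple Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The secant method is the two-point member of a family of root finders that includes inverse polynomial interpolation, rational interpolation with a linear numerator, and inverse interpolation by Thiele's continued fractions. We study this family, with any fixed number $r+1$ of points, at a real multiple root of a sufficiently smooth function. Let $2\le\lambda_1<\dots<\lambda_r$ be the orders to which the basis functions of the method vanish at the root. From all distinct initial values near the root and on one side of it, the iterates converge Q-linearly, with the constant $c\in(0,1)$ given by $c=\prod_i(1-c^{\lambda_i-1})/(1-c^{\lambda_i})$. The method is well defined and convergent for all distinct initial values in some punctured neighborhood if and only if $\lambda_i\equiv i\pmod 2$ for every $i$. If instead $\lambda_i\equiv i+1\pmod 2$ for every $i$, it converges from a set of density one. We also confirm a suggestion made by Stewart in 1974: started from real points near a root of multiplicity at least three, Muller's method produces a non-real iterate unless it lands exactly on the root.
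\end{abstract}

\section{Introduction}
\label{sec:intro}

Many derivative-free methods for a real equation $f(x)=0$ fit a curve through the latest points of the graph of $f$ and intersect it with the axis. When the intersection is given by a linear equation, such a method can be written as follows. Fix an $r$-dimensional space $V$ of functions that are computed from $x$ and $f(x)$ and vanish where $f$ does. Given $x_{n-r},\dots,x_n$, find $x_{n+1}\in\bbR$ and $v\in V$ with
\begin{equation}
\label{eq:method}
x_j=x_{n+1}+v(x_j),\qquad j=n-r,\dots,n.
\end{equation}
We call this the \emph{interpolation method} defined by $V$. It is the general extrapolation scheme of \cite{Brezinski} applied to root finding, and it needs one new value of $f$ per step. Three classical choices are listed below, together with the orders to which their basis functions vanish at an $m$-fold root.
\begin{center}
\begin{tabular}{lll}
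\hline
Method & Basis of $V$ & Orders $\lambda_1,\dots,\lambda_r$\\
\hline
Inverse interpolation \cite{Traub} & $f,f^2,\dots,f^r$ & $m,2m,\dots,rm$\\
Rational interpolation \cite{JN,Larkin} & $f,xf,\dots,x^{r-1}f$ & $m,m+1,\dots,m+r-1$\\
Thiele's method & $f,xf,f^2,xf^2,\dots$ & $m,m+1,2m,2m+1,\dots$\\
\hline
\end{tabular}
\end{center}
For $r=1$ all three are the secant method. For $r=2$ the first is inverse quadratic interpolation, the main step of Brent's algorithm \cite{Brent}.

At simple roots these methods have a classical theory \cite{Traub}. At a root of multiplicity $m\ge2$, the secant method is the well-understood case. D\'iez \cite{Diez} derived the equation $c^m+c^{m-1}=1$ for its linear rate, assuming convergence. Garijo and Jarque \cite{GJ} showed for real polynomials that a root of odd multiplicity attracts all nearby pairs of initial values, while a root of even multiplicity need not. Tan, Ye, Zhang and Zhao \cite{TYZZ}, whose paper is our starting point, proved Q-linear convergence for $f\in\calC^{m+1}$ when the initial errors are small and their ratio avoids an exceptional set that depends on $m$.

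For more points, Stewart \cite{Stewart} built a general theory of linear convergence to a multiple zero and used it as the basis of numerical investigations. These suggested that Muller's method \cite{Muller}, which takes a zero of the interpolating parabola, inevitably produces complex iterates at such a zero. We know of no proof of this, and of no counterpart of the results of \cite{GJ,TYZZ} for an arbitrary number of points. The analysis in \cite{TYZZ} rests on a map of a single error ratio, whereas $r$ ratios interact in \eqref{eq:method}. Moreover, the obvious general statements are false.

\begin{example}
Odd multiplicity does not protect every method. Apply Thiele's method with $r=3$ to $f(x)=x^3$ and the initial values $\pm\epsilon,\pm2\epsilon$. Then \eqref{eq:method} reads $x_j=x_4+b_1x_j^3+b_2x_j^4+b_3x_j^6$. Its odd part requires $b_1\epsilon^2=1$ and $4b_1\epsilon^2=1$. So the first step has no solution, however small $\epsilon$ is.
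\end{example}

\begin{example}
\label{ex:double}
Muller's method can stay real at a double root. Let $f(x)=x^2-x^3$, take three distinct nodes in $(0,\frac13)$, and let $\omega$ be the monic cubic vanishing at them. The interpolating parabola $f+\omega$ is convex, negative at $0$ and positive at the nodes. Hence the next iterate lies between $0$ and the smallest node. The iterates decrease, and $f(x_{n+1})=-\omega(x_{n+1})\to0$ shows that their limit is $0$.
\end{example}

These observations lead to three questions.
\begin{enumerate}
\item[(Q-1)] Does every interpolation method converge Q-linearly to a multiple root from one side, and at what rate?
\item[(Q-2)] Which interpolation methods converge from all nearby initial values, and what replaces the distinction between odd and even multiplicity?
\item[(Q-3)] When must Muller's method leave the real line?
\end{enumerate}

Under the smoothness assumptions of Hypothesis~\ref{hyp} and Theorem~\ref{thm:muller}, and for distinct initial values close to the root and different from it, we obtain the following answers.
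\begin{itemize}
\item For (Q-1), Theorem~\ref{thm:oneSide} gives Q-linear convergence from all initial values on one side of the root, with a product formula for the rate. By Corollary~\ref{cor:best}, rational interpolation is the fastest $(r+1)$-point method whose basis functions vanish to order at least $m$, and no such method reaches the factor $\frac12$ of bisection.
\item For (Q-2), Theorem~\ref{thm:parity} shows that all initial values succeed if and only if $\lambda_i\equiv i\pmod2$ for every $i$. For odd $m$ this holds for inverse and rational interpolation of every order, and fails for Thiele's method when $r\ge3$. If $\lambda_i\equiv i+1\pmod2$ for every $i$, Theorem~\ref{thm:density} gives convergence from a set of density one. This covers rational interpolation and Thiele's method of every order for even $m$.
\item For (Q-3), Theorem~\ref{thm:muller} confirms Stewart's suggestion for every $m\ge3$, apart from runs that hit the root exactly. Example~\ref{ex:double} shows that $m=2$ must be excluded.
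\end{itemize}

The reduction to a homogeneous model follows the earlier work on multiple roots cited above. Our zero counts are adapted from the theory of Chebyshev systems \cite{KS}. The monotonicity in Lemma~\ref{lem:model} is a case of a theorem of Khare and Tao \cite{KT} on ratios of Schur polynomials, and we include a short proof. We exploit it with standard ideas from nonlinear Perron--Frobenius theory \cite{LN} and monotone dynamical systems \cite{Hirsch}.

Section~\ref{sec:pre} collects notation and the zero counts. Section~\ref{sec:interp} answers (Q-1) and (Q-2), Section~\ref{sec:muller} answers (Q-3), and Section~\ref{sec:conclusion} states what remains open.

\section{Preliminaries and notation}
\label{sec:pre}

\subsection{The iteration and its model}

A sequence converges \emph{Q-linearly} to $\alpha$ if $|x_{n+1}-\alpha|/|x_n-\alpha|$ has a limit in $(0,1)$, called the \emph{asymptotic error constant} (AEC). Since the form of \eqref{eq:method} is unchanged by translation, we place the root at $0$. The following is assumed until the end of Section~\ref{sec:interp}.

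\begin{hypothesis}
\label{hyp}
The space $V$ has a basis $v_i(x)=x^{\lambda_i}g_i(x)$, $i=1,\dots,r$, where $2\le\lambda_1<\dots<\lambda_r$ are integers, and each $g_i$ is real and of class $\calC^{r+1}$ near $0$, with $g_i(0)=1$.
\end{hypothesis}

This holds for the three classical methods if $0$ is an $m$-fold root of $f\in\calC^{m+r+1}$ with $m\ge2$. It also holds for every $r$-dimensional space of real analytic functions vanishing to order at least two, by elimination on the Taylor coefficients.

For a tuple $X=(x_0,\dots,x_r)$ of nodes, put
\[
\Delta_0(X):=\det\big[1,v_1(x_j),\dots,v_r(x_j)\big]_{j=0}^r,\qquad
\Delta_1(X):=\det\big[x_j,v_1(x_j),\dots,v_r(x_j)\big]_{j=0}^r.
\]
The step is \emph{defined} if $\Delta_0(X)\ne0$. Its result is then $\xi=\Phi(X):=\Delta_1(X)/\Delta_0(X)$, which does not depend on the order of the nodes. With $v$ as in \eqref{eq:method}, the \emph{residual} $F(x):=x-\xi-v(x)$ satisfies
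\begin{equation}
\label{eq:residual}
F(x_j)=0\quad(0\le j\le r),\qquad F(0)=-\xi,\qquad F'(0)=1.
\end{equation}
The \emph{model} is the method with $v_i=x^{\lambda_i}$, and we write $\Phi_*$ for its step. The reflection $x\mapsto-x$ turns a method into another one with the same $\lambda_i$. So each statement about positive nodes has a counterpart for negative nodes.

\subsection{Counting zeros near the root}

Let $0\le\mu_0<\dots<\mu_s$ be integers. A \emph{system of type} $(\mu_0,\dots,\mu_s)$ consists of functions $u_i=x^{\mu_i}h_i(x)$ with $h_i\in\calC^s$ near $0$ and $h_i(0)=1$. Its \emph{gaps} are the numbers $\mu_i-\mu_{i-1}$. For $s\ge1$, its \emph{derived system}
\[
\tilde u_i:=\frac{(u_i/u_0)'}{\mu_i-\mu_0},\qquad i=1,\dots,s,
\]
has type $(\mu_1-\mu_0-1,\dots,\mu_s-\mu_0-1)$.

\begin{lemma}
\label{lem:det}
For $0<x_0<\dots<x_s$ we have $\det[x_j^{\mu_i}]>0$, and $\det[u_i(x_j)]/\det[x_j^{\mu_i}]\to1$ uniformly as $x_s\to0$. Consequently, for small $\delta$, every nontrivial combination of the $u_i$ has at most $s$ zeros in each of $(0,\delta)$ and $(-\delta,0)$.
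\end{lemma}

\begin{proof}
The case $s=0$ is clear. For $s\ge1$, divide the $j$th row by $u_0(x_j)$ and subtract consecutive rows. This gives
\[
\det[u_i(x_j)]=\prod_{j=0}^su_0(x_j)\prod_{i=1}^s(\mu_i-\mu_0)
\int_{x_0}^{x_1}\!\!\cdots\!\int_{x_{s-1}}^{x_s}\det[\tilde u_i(t_j)]_{i,j=1}^s\,dt_s\cdots dt_1.
\]
The same identity holds for the monomials. By induction their integrand is positive, and the ratio of the two integrands tends to $1$ uniformly. This proves the first assertion. The second follows from it and from reflection.
\end{proof}

Let $\calB:=(-\delta,\delta)$. For a continuous function $\phi$ with finitely many zeros in $\calB$, let $Z(\phi)$ be their number, where a zero without a change of sign is counted twice.

\begin{lemma}
\label{lem:count}
Suppose that exactly $e$ gaps of the system are even. For small $\delta$, every nontrivial combination $\phi$ of the $u_i$ satisfies $Z(\phi/x^{\mu_0})\le s+e$.
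\end{lemma}

\begin{proof}
We may assume $\mu_0=0$. The case $s=0$ is clear. For $s\ge1$, the function $\chi:=(\phi/u_0)'$ is a combination of the derived system. If it is the trivial one, $\phi$ has no zeros. Otherwise $\chi$ has finitely many zeros by Lemma~\ref{lem:det}. It changes sign between consecutive zeros of $\phi$, and at every zero where $\phi$ keeps its sign. So it changes sign at least $Z(\phi)-1$ times. Division by $x^{\mu_1-1}$ removes at most one change of sign, and none if the gap $\mu_1$ is odd. Induction completes the proof.
\end{proof}

In particular, if $\phi/x^{\mu_0}$ vanishes at $s+e$ distinct points, then it changes sign at each of them and has no other zero in $\calB$.

We fix $\delta$ so small that the zero counts of both lemmas apply to the systems
\[
(v_i),\qquad(1,v_i),\qquad(x,v_i),\qquad(1,x,v_i),\qquad\big(v_i''/(\lambda_i^2-\lambda_i)\big),
\]
where $i$ runs from $1$ to $r$. For the model we may take $\delta=\infty$. A tuple is \emph{admissible} if its entries are distinct points of $\calB\setminus\{0\}$.

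\subsection{The characteristic equation}

\begin{lemma}
\label{lem:char}
The equation
\begin{equation}
\label{eq:char}
q=\prod_{i=1}^r\frac{1-q^{\lambda_i-1}}{1-q^{\lambda_i}}
\end{equation}
has exactly one solution $c$ in $(0,1)$, and $c$ increases strictly with each $\lambda_i$. The sequence $(c^n)$ is an orbit of the model.
\end{lemma}

\begin{proof}
The $i$th factor equals $1-(1+q^{-1}+\dots+q^{1-\lambda_i})^{-1}$. It increases strictly with $\lambda_i$, and it decreases from $1$ to $1-1/\lambda_i$ as $q$ runs through $(0,1)$. This proves the first assertion. At the nodes $1,q,\dots,q^r$ both determinants of the model are Vandermonde determinants, whence
\[
\Phi_*(1,q,\dots,q^r)=\prod_{i=1}^r\frac{q-q^{\lambda_i}}{1-q^{\lambda_i}}.
\]
For $q=c$ this equals $c^{r+1}$. Finally, $\Phi_*$ is homogeneous of degree one.
\end{proof}

\section{Analysis of an interpolation method}
\label{sec:interp}

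\subsection{Q-linear convergence from one side of the root}

We first show that a step which makes no progress, or which reaches the root or passes it, forces the residual to oscillate.

\begin{lemma}
\label{lem:signs}
Let $X$ be admissible with $\xi=\Phi(X)$ defined. Suppose that $X$ has $p\ge1$ positive entries, the least being $a$. If $\xi\ge a$, then $F''$ has the alternating signs $+,-,\dots$ at some $p$ increasing points of $(0,\delta)$. If $\xi\le0$, the same holds with the signs $-,+,\dots$.
\end{lemma}

\begin{proof}
Since $F$ has at least two zeros, $v\ne0$. So $F''=-v''$ has finitely many zeros, and $F'$ is not constant on any interval. By \eqref{eq:residual}, $\int_0^aF'=\xi$. Hence there is $t_1\in(0,a)$ with $F'(t_1)>1$ if $\xi\ge a$, and with $F'(t_1)<0$ if $\xi\le0$.

Between consecutive positive nodes $F'$ takes both signs, so it changes sign at least $p-1$ times in $(a,\delta)$. We can therefore choose $a<t_2<\dots<t_p<\delta$ at which $F'$ alternates in sign, with the sign at $t_2$ prescribed. Take it negative if $\xi\ge a$ and positive if $\xi\le0$. The $p$ increments of the sequence $F'(0)=1,F'(t_1),\dots,F'(t_p)$ then have the stated signs, and the mean value theorem gives the required points.
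\end{proof}

\begin{lemma}
\label{lem:step}
If $X$ is admissible with positive entries, then the step is defined and $0<\Phi(X)<\min X$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:det} gives $\Delta_0(X)\ne0$. If the inequalities failed, Lemma~\ref{lem:signs} with $p=r+1$ would give $r$ zeros of $v''$ in $(0,\delta)$. Lemma~\ref{lem:det} allows only $r-1$.
\end{proof}

\begin{lemma}
\label{lem:model}
The function $\Phi_*$ extends to a positive continuous function on $(0,\infty)^{r+1}$ that is strictly increasing in each variable. Moreover, $c_0:=\Phi_*(1,\dots,1)<1$.
\end{lemma}

\begin{proof}
After division by $\prod_{i<j}(x_j-x_i)$, both determinants are Schur polynomials, which are nonzero and have nonnegative coefficients \cite[Ch.~I]{Macdonald}. This gives the extension, and $\Phi_*(X)\le\min X$ by Lemma~\ref{lem:step} and continuity.

Fix a tuple $S$ of $r$ distinct positive nodes, and suppose that $\Phi_*(S,u)=\Phi_*(S,u')$ for distinct positive $u,u'\notin S$. The two residuals differ by an element of $V$ with $r$ positive zeros, so they coincide. The common residual then has $r+2$ positive zeros, contrary to Lemma~\ref{lem:det}. Thus the continuous function $\Phi_*(S,\cdot)$ is injective off a finite set, and hence monotone. It is positive and tends to $0$ as $u\to0$, so it increases.

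By continuity, $\Phi_*(S,\cdot)$ is nondecreasing for every $S\in(0,\infty)^r$. It is a nonconstant rational function, so it increases strictly. Finally, $c_0<\Phi_*(1,\dots,1,2)\le1$.
\end{proof}

\begin{theorem}
\label{thm:oneSide}
Assume Hypothesis~\ref{hyp}. There is $\delta>0$ such that, for all admissible initial values $x_0,\dots,x_r$ of the same sign, every step is defined, the iterates $x_{r+1},x_{r+2},\dots$ approach $0$ strictly monotonically, and
\[
\lim_{n\to\infty}\frac{x_{n+1}}{x_n}=c,
\]
where $c$ is the solution of \eqref{eq:char} in $(0,1)$.
\end{theorem}

\begin{proof}
We may assume that the initial values are positive. Write $X_n:=(x_{n-r},\dots,x_n)$. By Lemma~\ref{lem:step}, all $X_n$ are admissible and $0<x_{n+1}<\min X_n$. Lemma~\ref{lem:det}, applied to $\Delta_0$ and $\Delta_1$, gives
\begin{equation}
\label{eq:compare}
\Phi(X)/\Phi_*(X)\to1\quad\text{uniformly as }\max X\to0
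\end{equation}
for admissible positive $X$. Choose $\beta\in(1,1/c_0)$, and reduce $\delta$ so that this ratio lies in $[\frac12,\beta]$. The limit $\ell$ of $(x_n)$ cannot be positive, since that would give $\ell\le\beta c_0\ell$. Hence $x_n\to0$. For $n>r$ we have $x_n=\min X_n$, so Lemma~\ref{lem:model} gives $c_0/2\le x_{n+1}/x_n\le1$.

Let $\mathcal K$ be the set of sequences $(z_j)_{j\in\mathbb Z}$ with
\[
z_0=1,\qquad c_0/2\le z_{j+1}/z_j\le1,\qquad z_{j+1}=\Phi_*(z_{j-r},\dots,z_j)\quad(j\in\mathbb Z).
\]
It is compact under pointwise convergence and invariant under the shifts $(z_j)\mapsto(z_{j+l}/z_l)$, $l\in\mathbb Z$. By \eqref{eq:compare} and a diagonal argument, every sequence of indices tending to infinity has a subsequence along which $(x_{n+j}/x_n)_j$ converges to an element of $\mathcal K$. So it suffices to show that $\mathcal K$ contains only $(c^j)$.

For $z\in\mathcal K$ put $t_j:=z_j/c^j$. Let $L_j$ and $U_j$ be the least and the greatest of $t_{j-r},\dots,t_j$, and let $\Omega_j:=U_j/L_j$. Comparison with the orbits $(L_jc^n)_n$ and $(U_jc^n)_n$ by Lemma~\ref{lem:model} gives $t_n\in[L_j,U_j]$ for all $n>j$. If $\Omega_j>1$, strict monotonicity gives $t_{j+1}\in(L_j,U_j)$, and then by induction $t_n\in(L_j,U_j)$ for all $n>j$. Thus $\Omega_j$ is nonincreasing in $j$, and $\Omega_{j+r+1}<\Omega_j$ whenever $\Omega_j>1$.

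Choose $z\in\mathcal K$ maximizing $\Omega_0$. If $\Omega_0>1$, then $\Omega_{-r-1}>\Omega_0$, and a shift of $z$ contradicts maximality. Hence $\Omega_j=1$ for all $j$ and all $z\in\mathcal K$, which means $z_j=c^j$.
\end{proof}

The radius $\delta$ does not depend on the ratios of the initial values. The formula for $c$ also lets us compare methods.

\begin{corollary}
\label{cor:best}
Let $m\ge2$, and let $c_{m,r}\in(0,1)$ solve
\[
q^{m-1}+q^m+\dots+q^{m+r-1}=1.
\]
If $\lambda_1\ge m$, the AEC in Theorem~\ref{thm:oneSide} satisfies $c\ge c_{m,r}$, with equality for rational interpolation at an $m$-fold root. In particular, $c^{m-1}+c>1$ and $c>\frac12$ for every $r$.
\end{corollary}

\begin{proof}
We have $\lambda_i\ge m+i-1$. When equality holds for all $i$, the product in \eqref{eq:char} telescopes, and the equation becomes $q^{m-1}(1-q^{r+1})=1-q$. Its solution is $c_{m,r}$, and it satisfies $q^{m-1}+q>1$. Now apply Lemma~\ref{lem:char}.
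\end{proof}

At a triple root, for instance, the AEC is about $0.755$ for the secant method, $0.720$ for inverse quadratic interpolation and $0.682$ for three-point rational interpolation. No number of points brings it down to $(\sqrt5-1)/2$. Methods that interpolate $f/f'$, such as the one in \cite{Pollock}, escape this bound because they have $\lambda_1=1$.

\subsection{Conditions for convergence from both sides of the root}

We now allow initial values of both signs. The next lemma shows that, under a parity condition, the first step selects a side of the root and the iteration never leaves it.

\begin{lemma}
\label{lem:side}
Suppose that $\lambda_i\equiv i\pmod2$ for all $i$, and let $X$ be admissible. Then $\xi=\Phi(X)$ is defined. If $\xi>0$, then:
\begin{enumerate}
\item[(i)] $X$ has a positive entry, and $\xi$ is smaller than every positive entry;
\item[(ii)] replacing any entry of $X$ by $\xi$ gives an admissible tuple $\hat X$ with $\Phi(\hat X)>0$.
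\end{enumerate}
\end{lemma}

\begin{proof}
All gaps of the system $(1,v_i)$ are odd, so $\Delta_0(X)\ne0$ by Lemma~\ref{lem:count}.

(i) By Lemma~\ref{lem:step}, the entries are not all negative. Let $p$ of them be positive, the least being $a$, and suppose that $\xi\ge a$. By Lemma~\ref{lem:signs}, $xF''(x)$ has the signs $+,-,\dots$ at $p$ points, read from $0$ to the right. The reflected residual $-F(-x)$ belongs to a step with result $-\xi<0$. So the same lemma shows that $xF''(x)$ has the signs $-,+,\dots$ at $r+1-p$ points, read from $0$ to the left. Altogether $xF''(x)$ alternates at $r+1$ points. As $\lambda_1$ is odd, so does $F''/x^{\lambda_1-2}$, which therefore has at least $r$ zeros. But all gaps of the system of second derivatives are odd, and Lemma~\ref{lem:count} allows only $r-1$.

(ii) Write $X=(S,u)$ and $\hat X=(S,\xi)$. By (i), $\hat X$ is admissible. Let $\hat F$ be its residual, and suppose that $\hat\xi:=\Phi(\hat X)\le0$. Put
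\[
D:=\hat F-F,\qquad\theta:=\frac{\xi}{\xi-\hat\xi}\in(0,1],\qquad G:=F+\theta D.
\]
The function $D$ is a combination of $(1,v_i)$ that vanishes on $S$, and $D(0)=\xi-\hat\xi>0$. By Lemma~\ref{lem:count} it changes sign at the $r$ points of $S$ and has no other zero. In particular, $D>0$ on $[0,\xi]$.

The choice of $\theta$ gives $G(0)=0$, so $G\in x+V$ and $G/x$ equals $1$ at the origin. Since $G(\xi)=-(1-\theta)D(\xi)\le0$, there is $\sigma\in(0,\xi]$ with $G(\sigma)=0$. Also $G$ vanishes on $S$. The system $(x,v_i)$ has exactly one even gap, namely $\lambda_1-1$, so $Z(G/x)\le r+1$. Hence $G/x$ changes sign at $\sigma$ and at the points of $S$, and has no other zero. It follows that
\[
\sgn\frac{G(x)}{D(x)}=\sgn\big(x(\sigma-x)\big),\qquad x\in\calB\setminus S.
\]
But $F(u)=0$ gives $G(u)/D(u)=\theta>0$. Therefore $0<u<\sigma\le\xi$, contrary to (i).
\end{proof}

When the parity condition fails, the step has poles.

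\begin{lemma}
\label{lem:pole}
Suppose that $\lambda_i\not\equiv i\pmod2$ for some $i$. For the model, there is a compact segment of admissible tuples on which $\Delta_1\ne0$, and at whose ends $\Delta_0$ has opposite signs.
\end{lemma}

\begin{proof}
Append to a model a larger exponent $\lambda$ and a node $T$. As $T\to\infty$, the new determinants divided by $T^\lambda$ converge to the old ones, uniformly on compact sets. So the conclusion survives this operation, and we may assume that the parity condition fails only at $i=r$.

Let $S$ consist of $r$ distinct positive nodes, and let $D\in1+V$ and $G\in x+V$ vanish on $S$. Column operations give $\Delta_0(S,u)=\gamma D(u)$ and $\Delta_1(S,u)=\gamma G(u)$ with a constant $\gamma\ne0$. By Descartes' rule of signs, the $r+1$ coefficients of each of $D$ and $G$ are nonzero and alternate. The parities of the exponents therefore give
\begin{equation}
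\label{eq:Dminus}
D(-t)=1+\sum_{i=1}^{r-1}d_it^{\lambda_i}-d_rt^{\lambda_r},\qquad d_i>0.
\end{equation}
So $D$ has exactly one negative zero $u$, and it is simple. It suffices to find $S$ with $G(u)\ne0$, for then we vary the last node in a short interval around $u$.

If $r=1$, then $D$ and $G-x$ are even. Thus $-u\in S$ and $G(u)=2u\ne0$.

If $r=2$, then $G$ and $D-1$ are odd. The negative zeros of $G$ are the points of $-S$, where $D=2$. So again $G(u)\ne0$.

Let $r\ge3$. Subtract from $D$ the multiple of $G$ that cancels $x^{\lambda_r}$. The result $H$ has the exponents $0,1,\lambda_1,\dots,\lambda_{r-1}$ and vanishes on $S$, so Descartes' rule gives
\[
H(-t)=1+h_0t-\sum_{i=1}^{r-1}h_it^{\lambda_i},\qquad h_i>0.
\]
Let one point of $S$ tend to $\infty$, keeping the others fixed. Divide the equation at this point by its highest power. The linear systems for the coefficients of $D$ and $H$ then converge to nonsingular systems, in which that equation says that the top coefficient is zero. Hence $d_r\to0$. Since $r\ge3$, Descartes' rule shows that $h_0$ and $h_1$ have finite positive limits. Now \eqref{eq:Dminus} gives $d_r|u|^{\lambda_r}\ge1$, so $|u|\to\infty$. Eventually $H(u)\le1+h_0|u|-h_1|u|^{\lambda_1}<0$, and so $G(u)\ne0$.
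\end{proof}

\begin{theorem}
\label{thm:parity}
Assume Hypothesis~\ref{hyp}.
\begin{enumerate}
\item[(i)] If $\lambda_i\equiv i\pmod2$ for all $i$, there is $\delta>0$ such that the first step is defined for all admissible initial values. Either $x_{r+1}=0$, or every step is defined, the iterates $x_{r+1},x_{r+2},\dots$ approach $0$ strictly monotonically, and $x_{n+1}/x_n\to c$.
\item[(ii)] Otherwise, for all $\epsilon,R>0$, the cube $(-\epsilon,\epsilon)^{r+1}$ contains admissible initial values for which \eqref{eq:method} has no solution, and a nonempty open set of initial values for which $|x_{r+1}|>R$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) By reflection we may assume $x_{r+1}>0$. Lemma~\ref{lem:side} and induction show that all later steps are defined and that $0<x_{n+1}<x_n$ for $n>r$. Theorem~\ref{thm:oneSide} then applies to $x_{r+1},\dots,x_{2r+1}$.

(ii) Let $\Lambda:=\sum_i\lambda_i$. As $t\to0^+$, the functions $t^{-\Lambda}\Delta_0(tX)$ and $t^{-\Lambda-1}\Delta_1(tX)$ converge to the determinants of the model, uniformly on compact sets. So for small $t$, the segment of Lemma~\ref{lem:pole} scaled by $t$ has the same properties for the given method. At the first zero of $\Delta_0$ along this segment we have $\Delta_1\ne0$, so \eqref{eq:method} has no solution. As we approach that zero, $|\Phi|\to\infty$. Finally, the condition $|\Phi|>R$ is open.
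\end{proof}

The secant method at a root of even multiplicity belongs to case (ii), with the opposite parity $\lambda_i\equiv i+1\pmod2$. We show that failure is rare for all methods with this parity. The reason is that they preserve order in the variables $y=1/x$, even across the root.

\begin{lemma}
\label{lem:reciprocal}
Suppose that $\lambda_i\equiv i+1\pmod2$ for all $i$. Then $\Delta_1\ne0$ on admissible tuples, and $\Psi:=\Delta_0/\Delta_1$ satisfies
\begin{equation}
\label{eq:order}
\sgn\big(\Psi(S,w)-\Psi(S,u)\big)=\sgn(1/w-1/u)
\end{equation}
whenever $(S,u)$ and $(S,w)$ are admissible. For the model, $\psi(Y):=\Psi(1/y_0,\dots,1/y_r)$ extends to a continuous function on $\bbR^{r+1}$ that is homogeneous of degree one and strictly increasing in each variable.
\end{lemma}

\begin{proof}
All gaps of the systems $(v_i)$, $(x,v_i)$ and $(1,x,v_i)$ are odd. By Lemma~\ref{lem:count}, $\Delta_1\ne0$, and there are unique $D\in1+V$ and $G\in x+V$ vanishing on $S$. We have $\Psi(S,\cdot)=D/G$. The functions $G/x$ and $\phi:=D-\Psi(S,u)G$ equal $1$ at the origin. By the same lemma their zero sets are $S$ and $S\cup\{u\}$, and they change sign at each zero. Hence $\phi(w)/G(w)$ has the sign of $(1-w/u)/w$, which is \eqref{eq:order}.

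For the model, let $N:=\lambda_r$, and list the numbers $N-\lambda_r,\dots,N-\lambda_1,N-1,N$ as $0=\nu_0<\dots<\nu_{r+1}$. Their gaps are odd. So by Descartes' rule, a nontrivial combination of $l$ consecutive monomials $y^{\nu_i}$ has at most $l-1$ nonzero real zeros, counted with multiplicity. Consequently, if $Y\in\bbR^{r+1}$ has exactly $j$ zero entries, the combinations of $y^{\nu_j},\dots,y^{\nu_{r+1}}$ that vanish at its nonzero entries, with multiplicity, are the multiples of a single monic polynomial $P_Y$ of degree $N$. Define $\psi(Y)$ as minus the coefficient of $y^{N-1}$ in $P_Y$. This is homogeneous of degree one. For distinct nonzero entries it agrees with the earlier definition, because then $P_Y(y)=y^N\phi(1/y)$.

To prove continuity, it suffices by density to consider $Y_n\to Y$ where each $Y_n$ has distinct nonzero entries. Let $Q$ be a limit point of the polynomials $P_{Y_n}$ scaled to have coefficient vectors of norm one. It vanishes at the nonzero entries of $Y$, with multiplicity. Let $y^{\nu_l}$ be its lowest term. For $i=1,\dots,l$ in turn, differentiate and divide by the even power $y^{\nu_i-\nu_{i-1}-1}$. This turns $Q$ into a polynomial that does not vanish at $0$. As in Lemma~\ref{lem:count}, each operation lowers the number of zeros in an interval by at most one. So the polynomials approximating $Q$ eventually have at most $l$ zeros in a fixed neighborhood of $0$, whence $j\le l$. Thus $Q$ is a nonzero multiple of $P_Y$, and $\psi(Y_n)\to\psi(Y)$.

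By \eqref{eq:order} and continuity, $\psi$ is nondecreasing in each variable. Suppose that $\psi(S,\cdot)$ is constant on an interval, where $S\in\bbR^r$ has $j$ zero entries. Take distinct nonzero $u,w\notin S$ in that interval. Then $P_{(S,u)}-P_{(S,w)}$ is a combination of $r-j$ consecutive monomials with $r-j$ nonzero zeros, so it vanishes. Hence $P_{(S,u)}$ has $r+2-j$ nonzero zeros, one more than is allowed.
\end{proof}

\begin{lemma}
\label{lem:null}
In the setting of Lemma~\ref{lem:reciprocal}, let $T(Y):=(y_1,\dots,y_r,\psi(Y))$. The set $\Sigma$ of points whose $T$-orbit enters neither the open positive nor the open negative orthant has Lebesgue measure zero.
\end{lemma}

\begin{proof}
The set $\Sigma$ is a closed cone with $T\Sigma\subseteq\Sigma$. Write $\le$ for the entrywise order and $\ll$ for strict inequality in every entry. Strict monotonicity of $\psi$ gives
\begin{equation}
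\label{eq:strong}
Y\le Y',\ Y\ne Y'\quad\Longrightarrow\quad T^{r+1}Y\ll T^{r+1}Y'.
\end{equation}
Comparison with the fixed point $0$ shows that every nonzero $Y\in\Sigma$ has a positive and a negative entry. By compactness there is $\eta>0$ with $\max Y\ge\eta\|Y\|_\infty$ and $\min Y\le-\eta\|Y\|_\infty$ on $\Sigma$.

Suppose that $\Sigma$ contains two points related by $\ll$. Neither can be $0$. Consider all triples $(Y,Y',\kappa)$ with
\[
Y,Y'\in\Sigma,\qquad\|Y\|_\infty=1,\qquad\kappa\ge1,\qquad Y\le Y',\qquad\kappa Y\le Y'.
\]
The two points yield such a triple with $\kappa>1$. Every triple satisfies $\|Y'\|_\infty\le\eta^{-1}$ and $\kappa\le\eta^{-2}$, so we can choose one with maximal $\kappa>1$. Since $Y$ has entries of both signs, $Y'$ equals neither $Y$ nor $\kappa Y$. By \eqref{eq:strong}, the images $W:=T^{r+1}Y$ and $W':=T^{r+1}Y'$ satisfy $W\ll W'$ and $\kappa W\ll W'$. Here $W\ne0$, because $W'\in\Sigma$. After normalizing $W$ and $W'$ we can increase $\kappa$, a contradiction.

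So each line parallel to $(1,\dots,1)$ meets $\Sigma$ at most once, and Fubini's theorem applies.
\end{proof}

\begin{theorem}
\label{thm:density}
Assume Hypothesis~\ref{hyp} with $\lambda_i\equiv i+1\pmod2$ for all $i$.
\begin{enumerate}
\item[(i)] Every infinite sequence of nonzero iterates that converges to $0$ is eventually monotone and satisfies $x_{n+1}/x_n\to c$.
\item[(ii)] The proportion, in Lebesgue measure, of initial values in $(-\epsilon,\epsilon)^{r+1}$ that generate such a sequence tends to $1$ as $\epsilon\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) There is $n$ such that $x_{n-r},\dots,x_n\in\calB$ and $|x_{n+1}|$ is smaller than all their moduli. We may assume $x_{n+1}>0$. With $S:=(x_{n-r+1},\dots,x_n)$, \eqref{eq:order} gives
\[
1/x_{n+2}=\Psi(S,x_{n+1})>\Psi(S,x_{n-r})=1/x_{n+1}.
\]
So $0<x_{n+2}<x_{n+1}$, and the argument repeats. Theorem~\ref{thm:oneSide} gives the rate.

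(ii) Let $y_0,y_1,\dots$ be the sequence generated by $\psi$ from $Y$. As long as its terms are distinct and nonzero, the next term $y_{n+1}$ is a rational function of $Y$. Neither $y_{n+1}$ nor any $y_{n+1}-y_j$ with $j\le n$ vanishes identically, by Lemma~\ref{lem:step} applied to positive initial values. Hence for almost every $Y$ all terms are distinct and nonzero. Together with Lemma~\ref{lem:null}, this shows that for almost every $X\in(-1,1)^{r+1}$ the model reaches an admissible tuple of one sign after finitely many defined steps.

Fix such an $X$. The iterates starting from $\epsilon X$, divided by $\epsilon$, are those of the method with basis $x^{\lambda_i}g_i(\epsilon x)$ starting from $X$. This basis tends to that of the model, uniformly on compact sets. So for all small $\epsilon$, the iteration from $\epsilon X$ also reaches an admissible tuple of one sign, and Theorem~\ref{thm:oneSide} applies. Dominated convergence completes the proof.
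\end{proof}

\section{Analysis of Muller's method}
\label{sec:muller}

In Muller's method, $p$ is the polynomial of degree at most two that interpolates $f$ at $x_{n-2},x_{n-1},x_n$, and $x_{n+1}$ is a zero of $p$ nearest to $x_n$. Ties may be broken arbitrarily. This method is not of the form \eqref{eq:method}.

Let $f$ be real and of class $\calC^m$ near an $m$-fold root $0$, with $m\ge3$. We may assume $f^{(m)}(0)>0$. By Taylor's theorem and $2m(m-1)>m^2$, we can choose $\calB=(-\delta,\delta)$ so that
\begin{equation}
\label{eq:shape}
\sgn f^{(j)}(x)=\sgn x^{m-j}\quad(0\le j\le m),\qquad 2f(x)f''(x)>f'(x)^2
\end{equation}
for $x\in\calB\setminus\{0\}$. The reflection $f(x)\mapsto(-1)^mf(-x)$ preserves \eqref{eq:shape} and reflects the iterates. In the next two lemmas the nodes are distinct points of $\calB\setminus\{0\}$.

\begin{lemma}
\label{lem:hull}
If the three nodes have the same sign, or if $m$ is even, then $p$ has degree two and its real zeros lie strictly between the smallest and the largest node.
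\end{lemma}

\begin{proof}
After a reflection, $f\ge0$ on the interval $J$ spanned by the nodes. By \eqref{eq:shape}, $f$ and $\sqrt f$ are strictly convex on $J$. So $p$ is a convex parabola that is positive at the nodes. If it had a real zero outside $J$, both zeros would lie on the same side of $J$, and $\sqrt p$ would be concave on $J$. But a concave function cannot agree with a strictly convex one at three points.
\end{proof}

\begin{lemma}
\label{lem:majority}
Let the nodes be $a<0<b<d$. If $m$ is odd, then $p(0)<0$. For every $m\ge3$, if the newest node is $b$ or $d$, then the next iterate is not a negative real number.
\end{lemma}

\begin{proof}
In terms of divided differences,
\begin{equation}
\label{eq:remainder}
p(x)=f(x)-(x-a)(x-b)(x-d)\,f[a,b,d,x].
\end{equation}
For odd $m$ we have $f'''>0$ away from $0$, so $p(0)=abd\,f[a,b,d,0]<0$.

If $p(0)\le0$, then $p$ has a zero in $[0,b)$, which is nearer to the newest node than any negative number. If $p(0)>0$, then $m$ is even and $f[a,b,d,0]<0$. Since $f^{(4)}\ge0$, also $f[a,b,d,x]<0$ for $a<x<0$. By \eqref{eq:remainder}, $p>0$ on $[a,0]$, and Lemma~\ref{lem:hull} shows that $p$ has no negative zero.
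\end{proof}

\begin{theorem}
\label{thm:muller}
Let $f$ be real and of class $\calC^m$ near an $m$-fold root $0$, where $m\ge3$. There is $\delta_1>0$ with the following property. For all distinct nonzero $x_0,x_1,x_2\in(-\delta_1,\delta_1)$, Muller's method produces a non-real iterate after finitely many steps, unless $m$ is even and one of $x_3,x_4,x_5$ equals $0$.
\end{theorem}

\begin{proof}
Take $\delta_1:=\delta/27$, and suppose that no non-real iterate occurs. At each step with nodes in $\calB\setminus\{0\}$, the polynomial $p$ has a zero in the interval spanned by the nodes. This follows from Lemma~\ref{lem:hull} or, for odd $m$ and nodes of both signs, from the intermediate value theorem. So a step at most triples the largest modulus, and the iterates up to $x_5$ lie in $\calB$. Each new iterate differs from the current nodes, where $p\ne0$. For odd $m$ it also differs from $0$, by the two lemmas. We may thus assume that $x_3,x_4,x_5$ are nonzero.

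By the two lemmas and reflection, if the newest node shares its sign with another node, then the next iterate has that sign. If $x_1$ and $x_2$ have the same sign, then so do $x_3,x_4,x_5$. If not, $x_3$ shares its sign with one of them, and again $x_3,x_4,x_5$ have one sign. Assume that they are positive, and let $[a_0,d_0]$ be the interval they span.

By Lemma~\ref{lem:hull}, all later iterates lie in $[a_0,d_0]$, and the largest node never increases. Let $K:=\frac12\max_{[a_0,d_0]}f''$, which bounds the leading coefficient of $p$. At any later step, let $d$ be the largest node and $z$ the other zero of $p$. Then
\[
f(a_0)\le p(d)\le K(d-x_{n+1})(d-z)\le Kd_0\,(d-x_{n+1}).
\]
So the largest node drops by at least $f(a_0)/(Kd_0)>0$ every three steps. This cannot continue indefinitely in $[a_0,d_0]$, a contradiction.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For an interpolation method satisfying Hypothesis~\ref{hyp}, the orders $\lambda_1,\dots,\lambda_r$ determine the rate of convergence from one side of a multiple root. Their parities decide whether all nearby initial values succeed. The distinction between odd and even multiplicity for the secant method is the case $r=1$ of this criterion. Muller's method, in contrast, cannot approach a root of multiplicity at least three through an infinite real sequence.

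Two questions are not settled here. For parity patterns other than those of Theorems~\ref{thm:parity}(i) and~\ref{thm:density}, such as inverse quadratic interpolation at a double root, we do not know whether the successful initial values have density one. We also make no claim about the convergence of Muller's method after it leaves the real line.

\end{document}
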